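\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\gam}{\gamma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hPi}{\widehat{\Pi}}

\title{A Coalition Threshold for Private Budget-Balanced Wagering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A budget-balanced wagering mechanism pays out exactly the money that is staked, so each bettor's profit can be recovered from the profits of all the others. Cummings, Pennock, and Vaughan observed that this conflicts with joint differential privacy, and settled for budget balance in expectation. We ask how many bettors must collude for the conflict to arise. We consider a growing number $n$ of bettors with wagers in a fixed range $[1,U]$, and mechanisms whose expected profits are those of a weighted score wagering mechanism scaled by a fixed $\alpha<1$. We show that exact budget balance, pure $\eps$-differential privacy, and vanishing noise in each bettor's profit are compatible up to a critical fraction $\kappa^*$ of colluders, which lies strictly between $0$ and $1$. For $\eps\le 1/4$,
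\[
(1-2\sqrt{\eps})\,\frac{\eps}{\alpha U}\;\le\;\ln\frac{1}{1-\kappa^*}\;\le\;\frac{\eps}{\alpha U}.
\]
For coalitions below the lower estimate, we construct a mechanism that protects both reports and wagers and whose profits have the optimal variance $\Theta(1/n)$. For coalitions above the upper estimate, every mechanism has noise of constant size on some input, even if wagers are public and the operator accepts a loss of $o(n)$. For equal wagers we also determine $\ln\frac1{1-\kappa^*}$ to leading order as $\eps\to\infty$.
\end{abstract}

\section{Introduction}

A \emph{wagering mechanism} collects forecasts from a group of bettors and lets them pay one another for being right. Each bettor reports a probability and stakes some money. When the outcome is known, the pot is divided in favor of the better forecasts. The weighted score wagering mechanisms of \citet{LLW08} do this truthfully and with exact \emph{budget balance}, which means that whoever runs the mechanism needs no money of their own.

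Payments also leak information. An employee who bets against a project may worry that her colleagues can work this out from what they are paid. \citet{CPV16} therefore asked for wagering mechanisms that are \emph{jointly differentially private}: the profits of all other bettors, taken together, should say little about any one report. They pointed out an obstacle. Under budget balance, $n-1$ bettors can add up their profits to learn the last one, so a bettor's profit would have to be nearly independent of her own report. Their mechanism accordingly balances the budget only in expectation. With bounded wagers its noise vanishes as the market grows, but the operator is exposed to losses.

That obstacle involves a conspiracy of everyone against one person, which leaves two possibilities open. Exact budget balance might be compatible with privacy as soon as a small constant fraction of the bettors keep their profits to themselves. Or it might conflict with privacy against every coalition of linear size. We show that for pure differential privacy, the notion that \citeauthor{CPV16} require of wagering mechanisms, neither is the case.

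Suppose that wagers lie in $[1,U]$, and that expected profits equal those of a weighted score mechanism multiplied by $\alpha\in(0,1)$. Fix $\alpha$, $U$, and $\eps$, and let the number of bettors grow. Let $\kappa^*$ be the supremum of the fractions of colluders against which an exactly balanced mechanism can be $\eps$-differentially private while each profit concentrates around its mean. We prove that $0<\kappa^*<1$ always, and that
\[
\kappa^*=1-\exp\Big(-\big(1-O(\sqrt\eps)\big)\frac{\eps}{\alpha U}\Big)
\qquad\text{as }\eps\to0,
\]
uniformly in $\alpha$ and $U$. For instance, with equal wagers, $\alpha=0.9$, and $\eps=0.1$, our theorems place the threshold between $9.4\%$ and $10.6\%$ of the bettors. With equal wagers and the scale $\alpha=1-e^{-\eps}$ used by \citeauthor{CPV16}, the threshold tends to $1-1/e\approx63\%$ as $\eps\to0$. For equal wagers our bounds on $\ln\frac1{1-\kappa^*}$ also agree to leading order as $\eps\to\infty$. For intermediate $\eps$ a gap remains.

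We begin with the construction (Theorem~\ref{thm:upper}). The mechanism picks a few bettors at random and replaces their profits with a gain or loss of about one unit. Everyone else is paid almost exactly as in the weighted score mechanism. In large markets, and against coalitions below an explicit size, it protects wagers as well as reports. The variance of each profit is $O(1/n)$, which is the optimal rate.

We then prove the lower bound (Theorem~\ref{thm:lower}). Its source is that no bettor can lose more than her wager. Privacy obliges the mechanism to overpay a coalition from time to time. A large overpayment has to be collected from many other bettors, and the mechanism does not know which bettors are outside the coalition. Above an explicit coalition size, this forces noise of constant order on some input.

Few papers treat privacy in wagering. Later work on private prediction markets, notably that of \citet{FW18}, addresses dynamic market makers. The closest mechanisms to ours are the randomized wagering mechanisms of \citet{CLW19}. They keep the budget exactly balanced, either by raffling off the pot or by applying the weighted score formula to unbiased noisy scores. Their goal is Pareto optimality and not privacy, but we use both devices. Grading privacy by coalition size is discussed by \citet{KMRR15}, who separate the two extremes, one observer and $n-1$ observers, in barter exchange.

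Several of our techniques have precedents in distributed summation. Spreading Gaussian noise over many parties goes back to \citet{DKMMN06}. In the shuffle model, \citet{GGK20} obtain pure privacy by occasionally replacing a user's input with data-independent noise, and \citet{GKM23} combine dropped inputs with geometric numbers of positive and negative noise messages. The lower bound combines group privacy, as in packing arguments \citep{HT10}, with an exponential test function; \citet{GGK20} use moment generating functions for a different lower bound. To our knowledge, the coalition threshold is new, and no earlier wagering mechanism has been shown to combine exact budget balance, differential privacy, and vanishing noise.

\section{Privacy Against Coalitions}
\label{sec:prelims}

Consider a randomized algorithm that takes one input from each of $n$ agents and returns one number $\Pi_i$ to each. For a set $S$ of agents, write $\Pi_S=(\Pi_i)_{i\in S}$. We require differential privacy \citep{DMNS06} for what any sufficiently small set of agents can see.

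\begin{mydef}[Privacy against a fraction $\kappa$]
\label{def:priv}
Let $\eps>0$ and $\kappa\in(0,1)$. An algorithm is \emph{$\eps$-private against a fraction $\kappa$} if, for every set $S$ with $|S|\le\kappa n$, every agent $j\notin S$, every two inputs $D,D'$ that differ only in the protected data of $j$, and every measurable set $B$,
\[
\Pr\nolimits_{D'}[\Pi_S\in B]\le e^{\eps}\Pr\nolimits_{D}[\Pi_S\in B].
\]
\end{mydef}

Coalitions of size $n-1$ give joint differential privacy \citep{KPRU14}, and coalitions of size one give marginal differential privacy \citep{KMRR15}. The algorithm is not told who belongs to $S$.

We use two standard consequences of the definition \citep{DR14}. The first is \emph{post-processing}: it suffices to prove the inequality for a more detailed view from which $S$ can compute $\Pi_S$. The second is \emph{group privacy}: if $D$ and $D'$ differ in the protected data of $t$ agents outside $S$, then
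\begin{equation}
\label{eq:group}
\E_{D'}[\Phi(\Pi_S)]\le e^{\eps t}\,\E_D[\Phi(\Pi_S)]
\qquad\text{for every measurable }\Phi\ge0.
\end{equation}

\section{Private Wagering with Exact Budget Balance}
\label{sec:upper}

In this section we set up the model, describe our mechanism, and prove its guarantees.

\subsection{Wagering mechanisms and their scale}

Bettor $i$ submits a report $p_i\in[0,1]$ and a wager $m_i\in[1,U]$, so money is measured in units of the minimum wager. An outcome $\omega\in\{0,1\}$ is then observed. A \emph{wagering mechanism} assigns to each bettor a random profit $\Pi_i\ge-m_i$. It is \emph{budget balanced} if $\sum_i\Pi_i=0$ for every realization of its randomness. It is \emph{anonymous} if relabeling the bettors relabels the distribution of profits in the same way.

Fix a strictly proper scoring rule $s$ with values in $[0,1]$. We normalize it so that for some outcome the scores $0$ and $1$ are both attained, as they are for the Brier rule $s(p,\omega)=1-(p-\omega)^2$. Write
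\[
s_i=s(p_i,\omega),\qquad M=\sum_i m_i,\qquad \bar s=\frac1M\sum_i m_is_i .
\]
All probabilities and expectations are taken with $\omega$ fixed.

\begin{mydef}[Scale]
A wagering mechanism has \emph{scale} $\alpha\in(0,1)$ if, on every input, $\E[\Pi_i]$ equals
\[
\pi_i=\alpha\, m_i(s_i-\bar s).
\]
\end{mydef}

These are the profits of the weighted score mechanism with scoring rule $\alpha s$. As formulated by \citet{CPV16}, truthfulness, individual rationality, normality, sybilproofness, and monotonicity depend only on expected profits. Every mechanism of scale $\alpha$ therefore inherits them from the weighted score mechanism \citep{LLW08} on the allowed range of wagers. The private mechanism of \citet{CPV16} has scale $1-e^{-\eps}$.

By default the protected data in Definition~\ref{def:priv} is the report $p_j$. We say that a mechanism \emph{hides wagers} if the definition holds with the pair $(p_j,m_j)$ protected. Throughout the paper,
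\[
A=\alpha U,\qquad
\Lambda=\frac1{1-\kappa},\qquad
\beta=\min\Big\{A,\ \max\{1,A\}\,\frac{\kappa}{1-\kappa}\Big\}.
\]
The quantity $A$ bounds the effect of one report on the total expected profit of the other bettors.

\begin{theorem}
\label{thm:upper}
Fix $\alpha,\kappa\in(0,1)$, $U\ge1$, and $\eps>0$ such that
\[
\ln\frac1{1-\kappa}<(1-\beta)\,\frac{\eps}{A}.
\]
For all sufficiently large $n$, there is an anonymous, budget-balanced wagering mechanism of scale $\alpha$ that is $\eps$-private against a fraction $\kappa$, hides wagers, and satisfies $\Var(\Pi_i)=O(1/n)$ for every bettor and input. The implied constant depends only on $\alpha,\kappa,U,\eps$.
\end{theorem}

The hypothesis implies $\beta<1$, which we assume until the theorem is proved.

\subsection{The reset mechanism}

Adding a little noise to every score before applying the weighted score formula keeps the budget balanced. It does not give pure privacy. The noise must be bounded, and when the noise of the bettors outside a coalition is near an extreme, the coalition can rule out some of their inputs.

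Our mechanism also \emph{resets} some bettors. A reset bettor receives a profit close to $+1$ or $-1$, whatever she reported or wagered. Resets are described by labels $\sigma\in\{-1,0,1\}^n$, with label $0$ for bettors who are not reset. If $v_-,v_0,v_+$ count the three labels, then $\sigma$ is drawn with probability
\begin{equation}
\label{eq:mu}
\mu(\sigma)\ \propto\ e^{-\gam(v_-+v_+)}\;v_-!\,v_0!\,v_+!\,,
\end{equation}
where $\gam>0$ is a small constant. Equivalently, $v_-$ and $v_+$ are independent geometric variables conditioned on $v_-+v_+\le n$, and the labels are placed uniformly at random. The expected number of resets is bounded. But a coalition that sees no resets among its members cannot dismiss the possibility that there are many elsewhere.

Algorithm~\ref{alg:reset} gives the details. It computes tentative profits $\hPi_i$ that sum to zero, and nearly always accepts them. Otherwise it runs a small lottery whose odds cancel the remaining bias. To define the odds, let
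\[
w=\Pr[\text{reject}],\qquad
\Delta_i=\pi_i-\E\big[\hPi_i\,\one\{\text{accept}\}\big],\qquad
w_i=\frac wn+\frac{n-1}{n}\Delta_i .
\]
These are deterministic functions of the input. Since $\sum_i\Delta_i=0$, we have $\sum_iw_i=w$.

\begin{algorithm}[ht]
\caption{Reset mechanism (parameters: $n$, $\alpha$, $\kappa$, a small constant $\gam$, a large constant $K_0$)}
\label{alg:reset}
\begin{algorithmic}
\STATE Set $h=n-\lfloor\kappa n\rfloor$, \ $\eta=K_0/n$, \ $a=\alpha/(1-\eta)$, \ $r=\Pr_{\sigma\sim\mu}[\sigma_1\ne0]$
\STATE Collect reports and wagers, observe $\omega$, and compute the scores $s_i$
\STATE Draw $\sigma\sim\mu$ and independent Gaussians $\zeta_1,\dots,\zeta_n$ of mean $0$ and variance $1/(\gam^2h)$
\STATE For each $i$, set
\[
(b_i,c_i)=
\begin{cases}
\Big(\dfrac{a\,m_is_i}{1-r}+\zeta_i,\ \dfrac{m_i-r\gam}{1-r}\Big)&\text{if }\sigma_i=0,\\[8pt]
\big((1-2\gam)\sigma_i+\zeta_i,\ \gam\big)&\text{if }\sigma_i\neq0
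\end{cases}
\]
\STATE Set $C=\sum_ic_i$, \ $X=\frac1C\sum_ib_i$, \ and $\hPi_i=b_i-c_iX$
\STATE If $\max_i|\zeta_i|\le\gam$ and $X\in[-\gam,\alpha+\gam]$, accept with probability $1-\eta$; in all other cases reject
\IF{accepted}
\STATE Pay $\Pi_i=\hPi_i$ to each bettor $i$
\ELSE
\STATE Draw a winner $i$ with probability $w_i/w$; her profit is $1$ and every other profit is $-1/(n-1)$
\ENDIF
\end{algorithmic}
\end{algorithm}

In the analysis, $\gam$ is chosen small in terms of $\alpha,\kappa,U,\eps$, and then $n$ is taken large. Constants in $O(\cdot)$ may depend on $\alpha,\kappa,U$ but not on $\gam$ or $n$, and those in $O_\gam(\cdot)$ may also depend on $\gam$. Terms $o(\cdot)$ refer to $n\to\infty$ with all other parameters fixed. Every estimate is uniform over inputs and over what a coalition observes.

The first lemma says that the tentative profits are almost unbiased. Its proof is a moment calculation and appears in the appendix.

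\begin{lemma}
\label{lem:accuracy}
There is a constant $K=K(\gam,\alpha,\kappa,U)$ such that, for each fixed $K_0>0$ and all large $n$,
\[
w=\eta+o(1/n),\qquad |\Delta_i|\le K/n^2,\qquad \E\big[(\hPi_i-\pi_i)^2\big]=O_\gam(1/n).
\]
\end{lemma}

We set $K_0=2K/\gam$. For large $n$, on every input,
\begin{equation}
\label{eq:lottery}
(1-\gam)\frac{\eta}{n}\le w_i\le(1+\gam)\frac{\eta}{n}.
\end{equation}
In particular the lottery is well defined.

All claims of Theorem~\ref{thm:upper} other than privacy now follow. The mechanism is anonymous, and both branches are budget balanced. The lottery contributes $w_i-(w-w_i)/(n-1)=\Delta_i$ to $\E[\Pi_i]$, so the scale is exactly $\alpha$. The lottery has bounded payments and is used with probability $O_\gam(1/n)$, so $\Var(\Pi_i)=O_\gam(1/n)$.

No bettor loses more than her wager, provided that $\alpha+3\gam\le1$. Indeed, on acceptance a bettor with label $0$ receives
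\[
m_i(\alpha s_i-X)+\zeta_i+o(1)\ \ge\ -m_i(\alpha+\gam)-\gam-o(1)\ \ge\ -m_i ,
\]
and a reset bettor receives at least $-(1-2\gam)-\gam-\gam=-1$. The lottery takes at most $1$ from anyone.

\subsection{Privacy of the mechanism}
\label{sec:privacy}

Fix a coalition $S$ and a bettor $j\notin S$. By post-processing we may assume $|S|=\lfloor\kappa n\rfloor$, so that the complement $H$ of $S$ has size $h$. We give the coalition more than its profits. It learns whether the mechanism accepted. On rejection it learns the winner, and on acceptance it learns $(\sigma_S,\zeta_S,X)$.

Fix an accepted view, with $X=x\in[-\gam,\alpha+\gam]$ and $|\zeta_i|\le\gam$ for $i\in S$. The view determines the total profit of $H$, namely $y=-\sum_{i\in S}\hPi_i$. Apart from $\zeta_i$, the profit of bettor $i$ is
\[
t_i(\sigma)=
\begin{cases}
z_i:=\dfrac{a\,m_is_i-(m_i-r\gam)x}{1-r}&\text{if }\sigma_i=0,\\[8pt]
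\ell_\pm:=\pm(1-2\gam)-\gam x&\text{if }\sigma_i=\pm1.
\end{cases}
\]
We record three facts.
\begin{itemize}
\item[(F1)] $|\ell_+-1|\le3\gam$ and $|\ell_-+1|\le3\gam$.
\item[(F2)] There is an interval $J\ni0$ of length $A+O(\gam)$, determined by $x$, that contains $z_i$ for every possible report and wager.
\item[(F3)] $|y|/h\le\max\{1,A\}\,\kappa/(1-\kappa)+O(\gam)$.
\end{itemize}
The first is immediate. For the second, let $x_0$ be the point of $[0,\alpha]$ nearest to $x$. Then $z_i=m_i(\alpha s_i-x_0)+O(\gam)$, and $m_i(\alpha s_i-x_0)$ lies in $[-Ux_0,\,U(\alpha-x_0)]$, an interval of length $A$. This is the reason that wagers can be hidden along with reports. The third fact follows because, by (F1) and (F2), every member of $S$ has profit at most $\max\{1,A\}+O(\gam)$ in absolute value.

From now on $\sigma$ ranges over labelings that agree with the observed $\sigma_S$. Put $T_z(\sigma)=\sum_{i\in H}t_i(\sigma)$, where $z=(z_i)_{i\in H}$. Let $\phi$ be the density of $\sum_{i\in H}\zeta_i$, which is Gaussian with variance $\gam^{-2}$. Let $\psi\le\phi$ be the density of the same sum restricted to the event $\max_{i\in H}|\zeta_i|\le\gam$, without renormalization. Both are even.

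Given $\sigma$ and $\zeta_S$, the variable $X$ is an affine function of $\sum_{i\in H}\zeta_i$ with slope $1/C(\sigma)$, and it equals $x$ when that sum equals $y-T_z(\sigma)$. Hence the density of the view is a factor independent of the input times
\[
F(z)=\sum_\sigma\nu(\sigma)\,\psi\big(T_z(\sigma)-y\big),
\qquad\text{where }\nu(\sigma)=\mu(\sigma)\,C(\sigma).
\]
Since $C\ge\gam n$, changing one wager, or one or two labels, changes $C$ by a factor $1+o(1)$. We therefore hold $\nu$ fixed and study $F$ as a function of $z\in J^H$. We first analyze its Gaussian counterpart
\[
G(z)=\sum_\sigma\nu(\sigma)\,\phi\big(T_z(\sigma)-y\big).
\]

Fix $z\in J^H$, and let $P(\sigma)=\nu(\sigma)\phi(T_z(\sigma)-y)/G(z)$. One can think of $P$ as the coalition's posterior on the hidden labels. Define
\[
\theta(\sigma)=\gam^2\big(T_z(\sigma)-y\big),\qquad \theta_+=\max\{\theta,0\},\qquad d_i(\sigma)=t_i(\sigma)-\ell_- .
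\]
Here $d_i=O(1)$ is the money recovered by resetting $i$ to label $-1$, and it may be negative. The variable $\theta$ measures how much more likely the view becomes when money is recovered from $H$: for every real $u$,
\begin{equation}
\label{eq:shift}
\phi\big(T_z(\sigma)-y-u\big)=\phi\big(T_z(\sigma)-y\big)\,e^{\theta(\sigma)u-\gam^2u^2/2}.
\end{equation}

The next lemma is the reason for the choice~\eqref{eq:mu}. Resetting one more random bettor leaves $\mu$ almost invariant, and requiring that bettor to lie in $H$ costs a factor of about $n/h\le\Lambda$.

\begin{lemma}
\label{lem:reset}
For every $z\in J^H$, we have $\displaystyle\frac1h\sum_{i\in H}\E_P\big[e^{\theta_+d_i}\big]\le\Lambda+O(\gam)$.
\end{lemma}

\begin{proof}
Let $\sigma^i$ be $\sigma$ with its $i$th label set to $-1$. Then $T_z(\sigma^i)=T_z(\sigma)-d_i(\sigma)$, so \eqref{eq:shift} gives
\[
P(\sigma)\,e^{\theta(\sigma)d_i(\sigma)}\le e^{O(\gam)}\,\frac{\mu(\sigma)}{\mu(\sigma^i)}\,P(\sigma^i).
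\]
Fix a labeling $\sigma'$ with counts $v_-,v_0,v_+$, and consider the pairs $(\sigma,i)$ with $i\in H$ and $\sigma^i=\sigma'$. There are at most $v_-$ choices of $i$. For each of them, the three choices $\sigma_i=-1,0,1$ give the following values of $\mu(\sigma)/\mu(\sigma')$:
\[
1,\qquad e^{\gam}\,\frac{v_0+1}{v_-},\qquad\frac{v_++1}{v_-}.
\]
The sum of $\mu(\sigma)/\mu(\sigma')$ over all the pairs is thus at most $e^\gam(n+2)$. It follows that for every function $f\ge0$,
\begin{equation}
\label{eq:switch}
\frac1h\sum_{i\in H}\E_P\big[e^{\theta d_i}f(\sigma^i)\big]\le\big(\Lambda+O(\gam)\big)\,\E_P[f(\sigma)].
\end{equation}

Take $f(\sigma)=\min\{1,\theta_+(\sigma)/\gam\}$. We claim that for all $\sigma$ and $i$,
\begin{equation}
\label{eq:ramp}
e^{\theta_+d_i}\le e^{\theta d_i}f(\sigma^i)+1-f(\sigma)+O(\gam).
\end{equation}
Note that $|\theta(\sigma^i)-\theta(\sigma)|=O(\gam^2)$, which is at most $\gam$ for small $\gam$. If $\theta(\sigma)\le0$, the left side of~\eqref{eq:ramp} is $1$ and $f(\sigma)=0$. If $\theta(\sigma)\ge2\gam$, then $f(\sigma)=f(\sigma^i)=1$. In the remaining case both exponentials are $1+O(\gam)$, and $|f(\sigma^i)-f(\sigma)|=O(\gam)$. This proves the claim.

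By \eqref{eq:switch} and~\eqref{eq:ramp}, the average in the lemma is at most $\Lambda\,\E_P[f]+1-\E_P[f]+O(\gam)\le\Lambda+O(\gam)$.
\end{proof}

We now pass from an average bettor in $H$ to the particular bettor $j$.

\begin{lemma}
\label{lem:gauss}
If $z,z'\in J^H$ differ only in coordinate $j$, then
\[
G(z')\le\exp\Big(\frac{A\ln\Lambda}{1-\beta}+O(\gam)\Big)\,G(z).
\]
\end{lemma}

\begin{proof}
Let $d=1-\beta-K_1\gam$, where $K_1$ is a sufficiently large constant independent of $\gam$. Then $d>0$ for small $\gam$. We first show that for every $z\in J^H$,
\begin{equation}
\label{eq:key}
\E_P\big[e^{d\,\theta_+\one\{\sigma_j=0\}}\big]\le\Lambda+O(\gam).
\end{equation}

\emph{Case 1: $\beta=\max\{1,A\}\,\kappa/(1-\kappa)$.} If $\theta(\sigma)>0$, then $T_z(\sigma)>y$, so by (F1) and (F3),
\[
\frac1h\sum_{i\in H}d_i(\sigma)=\frac{T_z(\sigma)}h-\ell_-\ \ge\ \frac yh-\ell_-\ \ge\ d .
\]
By convexity, $e^{d\theta_+}\le\frac1h\sum_{i\in H}e^{\theta_+d_i}$ for every $\sigma$. Lemma~\ref{lem:reset} now gives~\eqref{eq:key}.

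\emph{Case 2: $\beta=A$.} By (F1) and (F2), $z_i-\ell_-\ge d$ for all $i\in H$. In particular every $d_i(\sigma)$ is nonnegative. Fix $i\in H$ and a labeling $\sigma$ with $\sigma_j=0$ and $\theta=\theta(\sigma)>0$. Let $\tilde\sigma$ be obtained by exchanging the labels of $i$ and $j$, and put $u=T_z(\tilde\sigma)-T_z(\sigma)$. Then $\tilde\sigma_i=0$ and $u\in\{0,\,z_i-z_j\}$. Writing $u_+=\max\{u,0\}$, we get
\[
d+u_+\le z_i-\ell_-=d_i(\tilde\sigma).
\]
Since $\mu(\tilde\sigma)=\mu(\sigma)$, equation~\eqref{eq:shift} gives $P(\sigma)\le e^{\theta u_++O(\gam)}P(\tilde\sigma)$. Also $\theta\le\theta_+(\tilde\sigma)+O(\gam)$. Therefore, for a constant $K_2>0$ independent of $\gam$,
\[
P(\sigma)\big(e^{d\theta}-1\big)
\le e^{K_2\gam}P(\tilde\sigma)\big(e^{(d+u_+)\theta}-1\big)
\le e^{K_2\gam}P(\tilde\sigma)\big(e^{K_2\gam+d_i(\tilde\sigma)\theta_+(\tilde\sigma)}-1\big).
\]
The map $\sigma\mapsto\tilde\sigma$ is injective, and the last expression is nonnegative for every labeling $\tilde\sigma$. Summing over $\sigma$ yields
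\[
\E_P\big[\one\{\sigma_j=0\}\,(e^{d\theta_+}-1)\big]\le e^{K_2\gam}\Big(e^{K_2\gam}\,\E_P\big[e^{\theta_+d_i}\big]-1\Big).
\]
Average over $i\in H$ and apply Lemma~\ref{lem:reset}. The left side is at most $\Lambda-1+O(\gam)$, which is~\eqref{eq:key}.

Now suppose that $z'_j=z_j-\delta$ with $0\le\delta\le d$. By~\eqref{eq:shift}, Jensen's inequality, and~\eqref{eq:key},
\[
\frac{G(z')}{G(z)}\le\E_P\big[e^{\delta\,\theta_+\one\{\sigma_j=0\}}\big]\le\big(\Lambda+O(\gam)\big)^{\delta/d}.
\]
A larger decrease can be split into steps of size at most $d$ that stay in $J$, so the final bound holds for every decrease within $J$. Since $\delta\le A+O(\gam)$, this proves the lemma when $z'_j\le z_j$.

If $z'_j>z_j$, negate $y$, $J$, and all the values $t_i$, and exchange the labels $+1$ and $-1$. This preserves $\nu$, $G$, and (F1)--(F3), and reduces to the case just treated.
\end{proof}

Truncating the Gaussians does no harm. The proof, given in the appendix, shows that either $F$ is close to $G$, or the view is so extreme that it is explained almost entirely by resetting all of $H$.

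\begin{lemma}
\label{lem:trunc}
Lemma~\ref{lem:gauss} remains true with $F$ in place of $G$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Only privacy remains to be checked. Change the report and the wager of $j$. The profits of $S$ are the same function of the view under both inputs.

The probability of rejecting and drawing winner $i$ is $w_i$. By~\eqref{eq:lottery} it changes by a factor of at most $(1+\gam)/(1-\gam)$.

For an accepted view, the quantities $y$, $\ell_\pm$, and $z_i$ for $i\ne j$ do not change. The value $z_j$ moves within $J$, and each $\nu(\sigma)$ changes by a factor $1+o(1)$. By Lemma~\ref{lem:trunc}, the density of the view grows by a factor of at most
\[
\exp\Big(\frac{A\ln\Lambda}{1-\beta}+O(\gam)\Big).
\]
By hypothesis $A\ln\Lambda/(1-\beta)<\eps$, so both factors are at most $e^\eps$ once $\gam$ is small enough.
\end{proof}

\subsubsection{Optimality of the variance}

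For a fixed fraction of colluders, the rate $1/n$ cannot be improved.

\begin{proposition}
\label{prop:var}
Let $k=\lfloor\kappa n\rfloor\ge1$. Every budget-balanced mechanism of scale $\alpha$ that is $\eps$-private against a fraction $\kappa$ has an input on which
\[
\max_i\Var(\Pi_i)\ge\frac{A^2}{(e^\eps-1)^2}\cdot\frac{k(n-1)}{n^2(n-k)} .
\]
\end{proposition}

\begin{proof}
Let all wagers be $U$ and all scores be $1$, so that every $\pi_i$ is zero. Let $V=\max_i\Var(\Pi_i)$, which we may assume is finite. Because the profits sum to zero, the average of $(\sum_{i\in S}\Pi_i)^2$ over sets $S$ of size $k$ is $\frac{k(n-k)}{n(n-1)}\sum_i\Pi_i^2$. So for some $S$, the total $Y=\sum_{i\in S}\Pi_i$ satisfies $\E[Y^2]\le\frac{k(n-k)}{n-1}V$.

Change one score outside $S$ to $0$. The mean of $Y$ rises from $0$ to $Ak/n$. The likelihood ratio of the two laws of $Y$ is within $e^\eps-1$ of $1$, so $Ak/n\le(e^\eps-1)\sqrt{\E[Y^2]}$. Rearranging gives the claim.
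\end{proof}

\subsubsection{How far wagers can be hidden}

If $A<1$, then $\beta\le A<1$, and Theorem~\ref{thm:upper} hides wagers from any fraction $\kappa<1$ at some finite $\eps$. If $A>1$ this is impossible, however much noise is allowed.

\begin{proposition}
\label{prop:wagers}
If a budget-balanced mechanism of scale $\alpha$ is $\eps$-private against a fraction $\kappa$ and hides wagers, then $A\lfloor\kappa n\rfloor\le n$.
\end{proposition}

\begin{proof}
Let $|S|=k=\lfloor\kappa n\rfloor$. Give the members of $S$ wager $U$ and score $1$, and give everyone else score $0$. If the others all wager $1$, budget balance forces $\sum_{i\in S}\Pi_i\le n-k$. By group privacy, the same inequality holds almost surely when they all wager $U$. On that input the sum has mean $Ak(n-k)/n$.
\end{proof}

\section{Limits of Privacy Against Large Coalitions}
\label{sec:lower}

We now show that some restriction on $\kappa$ is necessary, and that the one in Theorem~\ref{thm:upper} is nearly the right one when $\eps$ is small. In this section wagers are public, and mechanisms need not be anonymous.

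\subsection{Noise that does not vanish}

The idea is easiest to see when all wagers are $1$ and all scores are $1$. If $t$ bettors outside a coalition had scored $0$ instead, an accurate mechanism would pay each member about $\alpha t/n$. By group privacy it must also do so on the actual input, with probability at least about $e^{-\eps t}$. Since the mechanism does not know the coalition, it does best to overpay nearly everyone, at a total cost of about $\alpha t$. That money has to come from at least about $\alpha t$ bettors, and a random coalition misses all of them with probability about $(1-\kappa)^{\alpha t}$. This suggests the condition $(1-\kappa)^\alpha\ge e^{-\eps}$.

The theorem below makes this rigorous, and sharpens it by starting from an input with mixed scores. For $u\ge0$, define
\[
\Gamma(u)=\max_{0\le\rho\le1}e^{u\rho}\big(1-\rho+\rho e^{-u}\big)\ \ge\ 1 .
\]

\begin{theorem}
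\label{thm:lower}
Fix $\alpha,\kappa\in(0,1)$, $U\ge1$, and $\eps>0$ such that
\[
\ln\frac1{1-\kappa}>\frac\eps A-\ln\Gamma(\eps/U).
\]
There is a constant $c>0$ such that the following holds for all sufficiently large $n$. If a wagering mechanism of scale $\alpha$ is $\eps$-private against a fraction $\kappa$ and always satisfies $\sum_i\Pi_i\le cn$, then for some input and some bettor $i$,
\[
\Pr\big[\Pi_i\le\E[\Pi_i]-c\big]\ge c .
\]
\end{theorem}

\begin{proof}
\emph{The input.} Let $\rho$ attain the maximum in $\Gamma(\eps/U)$, and set
\[
Q(\lambda)=1-\rho\,e^{-\lambda(1+\alpha(1-\rho))}-(1-\rho)\,e^{-\lambda(1-\alpha\rho)} .
\]
Then $Q(\eps/A)=1-e^{-\eps/A}\,\Gamma(\eps/U)<\kappa$. Choose $\lambda'>\lambda>\eps/A$ with $Q(\lambda')<\kappa$.

Fix an outcome for which the scores $0$ and $1$ are attained. In the input $D$, there are $\lfloor\tau_0n\rfloor$ \emph{heavy} bettors with wager $U$ and score $1$. The rest have wager $1$; a fraction $\rho$ of them (rounded down) have score $1$, and the others have score $0$. Throughout the proof, $\pi_i$ denotes the expected profit under $D$. Put
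\[
u_i=m_i+\pi_i\in[1-\alpha,\,2U],\qquad q_i=1-e^{-\lambda'u_i}.
\]
The numbers $q_i$ are bounded away from $0$ and $1$. As $\tau_0\to0$, the limit $\lim_n\frac1n\sum_iq_i$ tends to $Q(\lambda')$. Fix $\tau_0>0$ for which this limit is less than $\kappa$.

\emph{The coalition.} For $x\ge-u_i$, define
\[
f_i(x)=1+\frac{e^{\lambda x}-1}{q_i}.
\]
This function is increasing, and $f_i(-u_i)=(e^{-\lambda u_i}-e^{-\lambda'u_i})/q_i$ is bounded below by a positive constant. Because $\Pi_i\ge-m_i$, the statistic
\[
\Phi_S=\prod_{i\in S}f_i(\Pi_i-\pi_i)
\]
is a product of positive factors on every input with these wagers.

Form $S$ by including each bettor $i$ independently with probability $q_i$. For any fixed vector of profits,
\[
\E_S[\Phi_S]=\prod_i\big(1-q_i+q_if_i(\Pi_i-\pi_i)\big)=\exp\Big(\lambda\sum_i(\Pi_i-\pi_i)\Big)\le e^{\lambda cn},
\]
where we used $\sum_i\pi_i=0$. By Markov's inequality, with probability at least $1/2$ over $S$,
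\begin{equation}
\label{eq:markov}
\E_D[\Phi_S]\le2e^{\lambda cn}.
\end{equation}
By Chebyshev's inequality, the following hold with probability $1-o(1)$, for a constant $\tau_1\in(0,1)$: we have $|S|\le\kappa n$, at least $\tau_1n$ heavy bettors lie outside $S$, and
\begin{equation}
\label{eq:ht}
\sum_{i\in S}\frac{m_i}{q_i}\ge M-n^{2/3}.
\end{equation}
Fix a set $S$ with all four properties.

\emph{A second input.} Let $\tau\in(0,\tau_1]$ be a constant to be chosen. Obtain $D'$ from $D$ by changing the scores of $t=\lfloor\tau n\rfloor$ heavy bettors outside $S$ to $0$. For $i\in S$,
\[
\E_{D'}[\Pi_i]=\pi_i+m_iAt/M .
\]
Choose $\xi\in(0,1)$ such that $g:=\xi\lambda A-\eps>0$. Set
\[
x_i=\xi\,m_iAt/M\le UA\tau,
\qquad
R=\max_{i\in S}\ \Pr\nolimits_{D'}[\Pi_i-\pi_i<x_i].
\]
The function $\ln f_i$ vanishes at $0$, has derivative $\lambda/q_i$ there, and has uniformly bounded second derivative on $[0,UA]$. It is also increasing, and $\ln f_i(x_i)-\ln f_i(-u_i)$ is uniformly bounded. Hence there is a constant $K$, independent of $\tau$, $c$, and $n$, such that
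\[
\E_{D'}\big[\ln f_i(\Pi_i-\pi_i)\big]\ \ge\ \ln f_i(x_i)-KR\ \ge\ \frac{\lambda x_i}{q_i}-K\tau^2-KR
\qquad\text{for all }i\in S.
\]
Summing over $S$, and using Jensen's inequality and~\eqref{eq:ht}, we obtain
\[
\ln\E_{D'}[\Phi_S]\ \ge\ \E_{D'}[\ln\Phi_S]\ \ge\ (1-o(1))\,\xi\lambda At-Kn(\tau^2+R).
\]
On the other hand, \eqref{eq:group} and~\eqref{eq:markov} give $\ln\E_{D'}[\Phi_S]\le\eps t+\lambda cn+\ln2$. Comparing the two bounds and dividing by $n$,
\[
KR\ge g\tau-K\tau^2-\lambda c-o(1).
\]
Take $\tau=\min\{\tau_1,\,g/(4K)\}$ and $c\le g\tau/(4\lambda)$. Then $R\ge g\tau/(4K)$ for large $n$. In the event defining $R$, the profit falls short of its mean under $D'$ by at least
\[
(1-\xi)\,m_iAt/M\ \ge\ (1-\xi)\,\alpha t/n\ \ge\ (1-\xi)\,\alpha\tau/2 .
\]
The theorem follows with $c=\min\{g\tau/(4\lambda),\ g\tau/(4K),\ (1-\xi)\alpha\tau/2\}$.
\end{proof}

In particular, some profit has variance at least $c^3$. Constant variance is attainable against any fraction $\kappa<1$, by splitting the lottery mechanism of \citet{CLW19} into many prizes.

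\begin{proposition}
\label{prop:raffle}
Fix $\alpha,\kappa\in(0,1)$, $U\ge1$, and $\eps>0$. For all large $n$ there is a budget-balanced mechanism of scale $\alpha$, with public wagers, that is $\eps$-private against a fraction $\kappa$ and whose profits have variance bounded independently of $n$.
\end{proposition}

\begin{proof}
Let $B=(1-\alpha)(1-\kappa)n/A$, and split the pot into $N=\lfloor\eps B\rfloor$ equal prizes. Award them independently, giving each to bettor $i$ with probability $(m_i+\pi_i)/M$. This has scale $\alpha$ and variance at most $2UM/N$, which is bounded.

For each prize, tell the coalition $S$ which member won it, or that none did. Change a report outside $S$. For $i\in S$, the quantity $m_i+\pi_i\ge(1-\alpha)m_i$ changes by at most $m_iA/M$. Its total over the bettors outside $S$ is at least $(1-\alpha)(1-\kappa)n$ and changes by at most $A$. So the probability of each observation changes by a factor of at most $1+1/B$, and $(1+1/B)^N\le e^\eps$.
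\end{proof}

\subsection{The location of the threshold}

We now combine the bounds.

\begin{mydef}[Coalition threshold]
A sequence of mechanisms, one for each large $n$, \emph{concentrates} if for every $c>0$ the probability $\Pr[|\Pi_i-\E[\Pi_i]|>c]$ tends to $0$ uniformly over inputs and bettors. The \emph{coalition threshold} $\kappa^*=\kappa^*(\eps,\alpha,U)$ is the supremum of those $\kappa$ for which some concentrating sequence of budget-balanced mechanisms of scale $\alpha$ is $\eps$-private against a fraction $\kappa$.
\end{mydef}

\begin{corollary}
\label{cor:threshold}
For all $\eps>0$, $\alpha\in(0,1)$, and $U\ge1$, we have $0<\kappa^*\le1-e^{-\eps/A}$. Moreover:
\begin{itemize}
\item[(a)] If $\eps\le1/4$, then $\displaystyle(1-2\sqrt\eps)\,\frac\eps A\le\ln\frac1{1-\kappa^*}\le\frac\eps A$.
\item[(b)] If $U=1$ and $\eps\ge1$, then $\displaystyle\frac{1-\alpha}\alpha\,\eps\le\ln\frac1{1-\kappa^*}\le\frac{1-\alpha}\alpha\,\eps+1+\ln\eps$.
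\end{itemize}
The same bounds hold if the mechanisms are required to hide wagers.
\end{corollary}

\begin{proof}
The hypothesis of Theorem~\ref{thm:upper} holds for all small $\kappa>0$, so $\kappa^*>0$. Theorem~\ref{thm:lower} and $\Gamma\ge1$ give the general upper bound.

For (a), suppose that $\ln\Lambda<(1-2\sqrt\eps)\eps/A$. Then $A\kappa\le\eps$. If $A\le\sqrt\eps$, then $\beta\le\sqrt\eps$. Otherwise $\kappa\le\sqrt\eps\le1/2$, and so $\beta\le2\max\{\kappa,A\kappa\}\le2\sqrt\eps$. In both cases Theorem~\ref{thm:upper} applies.

For (b), the lower bound follows from $\beta\le A=\alpha$. For the upper bound, taking $\rho=1-1/\eps$ shows that $\Gamma(\eps)\ge e^{\eps-1}/\eps$.

The last sentence holds because the construction hides wagers, while Theorem~\ref{thm:lower} does not assume this.
\end{proof}

For $U=1$ and $\alpha=1-e^{-\eps}$, part (a) gives $\kappa^*\to1-1/e$ as $\eps\to0$. We also know the size of the noise on each side. Consider budget-balanced mechanisms of scale $\alpha$ that protect reports. Their optimal worst-case variance is $\Theta(1/n)$ under the hypothesis of Theorem~\ref{thm:upper}, by Proposition~\ref{prop:var}. It is $\Theta(1)$ under the hypothesis of Theorem~\ref{thm:lower}, by Proposition~\ref{prop:raffle}.

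\section{Discussion}

In a large market with bounded wagers, exact budget balance, pure privacy, and vanishing noise can coexist against a constant fraction of colluders, but not against a fraction arbitrarily close to one. We located the threshold to leading order for small $\eps$, and for large $\eps$ when wagers are equal. Its exact value in between is open.

The threshold is a feature of pure privacy. Suppose that wagers are public, $\eps<1$, and an additive error $\delta$ is allowed in Definition~\ref{def:priv}. Pay $\alpha m_is_i+\zeta_i-m_iX$, where $X$ balances the budget and the $\zeta_i$ are independent centered Gaussians of variance $2A^2\ln(3/\delta)/(\eps^2h)$, clipped to $\pm(1-\alpha)/2$. Without clipping, a coalition sees the weighted sum of the other scores through the Gaussian mechanism \citep[Theorem A.1]{DR14}. For inverse polynomial $\delta$, clipping occurs with probability $o(\delta)$. So approximate privacy is attainable against any fixed $\kappa<1$, with variance $O(\ln(1/\delta)/n)$.

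Several steps remain before the reset mechanism could be used in practice. We have not optimized its constants or the market size at which its guarantees begin. Its profits concentrate for each bettor separately, while a bounded expected number of bettors are reset; the mechanism of \citet{CPV16} concentrates for all bettors at once. Finally, the odds $w_i$ are defined by an expectation, and we make no claim about the cost of computing it exactly. Drawing the lottery winner uniformly avoids that computation and preserves privacy and budget balance, at the price of a bias of $O(1/n^2)$ in expected profits.

\begin{thebibliography}{12}

\bibitem[Chen et~al.(2019)Chen, Liu, and Wang]{CLW19}
Yiling Chen, Yang Liu, and Juntao Wang.
\newblock Randomized wagering mechanisms.
\newblock In \emph{AAAI Conference on Artificial Intelligence}, 2019. arXiv:1809.04136.

\bibitem[Cummings et~al.(2016)Cummings, Pennock, and Vaughan]{CPV16}
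Rachel Cummings, David~M. Pennock, and Jennifer~Wortman Vaughan.
\newblock The possibilities and limitations of private prediction markets.
\newblock In \emph{ACM Conference on Economics and Computation}, 2016. arXiv:1602.07362.

\bibitem[Dwork and Roth(2014)]{DR14}
Cynthia Dwork and Aaron Roth.
\newblock The algorithmic foundations of differential privacy.
\newblock \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

\bibitem[Dwork et~al.(2006a)Dwork, Kenthapadi, McSherry, Mironov, and Naor]{DKMMN06}
Cynthia Dwork, Krishnaram Kenthapadi, Frank McSherry, Ilya Mironov, and Moni Naor.
\newblock Our data, ourselves: Privacy via distributed noise generation.
\newblock In \emph{EUROCRYPT}, 2006.

\bibitem[Dwork et~al.(2006b)Dwork, McSherry, Nissim, and Smith]{DMNS06}
Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith.
\newblock Calibrating noise to sensitivity in private data analysis.
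\newblock In \emph{Theory of Cryptography Conference}, 2006.

\bibitem[Frongillo and Waggoner(2018)]{FW18}
Rafael Frongillo and Bo~Waggoner.
\newblock Bounded-loss private prediction markets.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1703.00899.

\bibitem[Ghazi et~al.(2020)Ghazi, Golowich, Kumar, Manurangsi, Pagh, and Velingker]{GGK20}
Badih Ghazi, Noah Golowich, Ravi Kumar, Pasin Manurangsi, Rasmus Pagh, and Ameya Velingker.
\newblock Pure differentially private summation from anonymous messages.
\newblock arXiv:2002.01919, 2020.

\bibitem[Ghazi et~al.(2023)Ghazi, Kumar, and Manurangsi]{GKM23}
Badih Ghazi, Ravi Kumar, and Pasin Manurangsi.
\newblock Pure-{DP} aggregation in the shuffle model: Error-optimal and communication-efficient.
\newblock arXiv:2305.17634, 2023.

\bibitem[Hardt and Talwar(2010)]{HT10}
Moritz Hardt and Kunal Talwar.
\newblock On the geometry of differential privacy.
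\newblock In \emph{ACM Symposium on Theory of Computing}, 2010.

\bibitem[Kannan et~al.(2015)Kannan, Morgenstern, Rogers, and Roth]{KMRR15}
Sampath Kannan, Jamie Morgenstern, Ryan Rogers, and Aaron Roth.
\newblock Private {P}areto optimal exchange.
\newblock In \emph{ACM Conference on Economics and Computation}, 2015. arXiv:1407.2641.

\bibitem[Kearns et~al.(2014)Kearns, Pai, Roth, and Ullman]{KPRU14}
Michael Kearns, Mallesh Pai, Aaron Roth, and Jonathan Ullman.
\newblock Mechanism design in large games: Incentives and privacy.
\newblock In \emph{Innovations in Theoretical Computer Science}, 2014.

\bibitem[Lambert et~al.(2008)Lambert, Langford, Wortman, Chen, Reeves, Shoham, and Pennock]{LLW08}
Nicolas~S. Lambert, John Langford, Jennifer Wortman, Yiling Chen, Daniel Reeves, Yoav Shoham, and David~M. Pennock.
\newblock Self-financed wagering mechanisms for forecasting.
\newblock In \emph{ACM Conference on Electronic Commerce}, 2008.

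\end{thebibliography}

\appendix
\section{Omitted Proofs from Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
Take $n$ large enough that $a\le\alpha+\gam/2\le1$. Let
\[
I_i=\one\{\sigma_i\ne0\},\qquad V=\sum_iI_i,\qquad Z=1+V+\Big|\sum_i\zeta_i\Big| .
\]
By~\eqref{eq:mu}, $\Pr[V=v]\le(v+1)e^{-\gam v}$. The Gaussian $\sum_i\zeta_i$ has variance at most $\Lambda/\gam^2$. So $Z$ has exponential tails uniformly in $n$. In particular $\E[Z^2]=O_\gam(1)$ and $r=\E[V]/n=O_\gam(1/n)$.

The labels $+1$ and $-1$ are equally likely, so $\E[b_i]=am_is_i$ and $\E[c_i]=m_i$. Put $g_i=b_i-a\bar s\,c_i$ and $N=\sum_ig_i$. Then
\[
\E[g_i]=am_i(s_i-\bar s),\qquad\E[N]=0,\qquad X=a\bar s+\frac NC,\qquad\hPi_i=g_i-\frac{c_iN}{C}.
\]
From the definitions, $|c_i-m_i|+|g_i-\zeta_i-\E[g_i]|=O(r+I_i)$. Summing over $i$ gives $|C-M|+|N|=O_\gam(Z)$. Also $C\ge\gam n$, $M\ge n$, and $c_i\le2U$. Therefore
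\begin{equation}
\label{eq:dev}
\big|\hPi_i-\E[g_i]\big|=O_\gam\big(I_i+|\zeta_i|+Z/n\big)
\end{equation}
and
\[
\Big|\frac{c_i}C-\frac{m_i}M\Big|\le\frac{|c_i-m_i|}{C}+\frac{m_i|C-M|}{CM}=O_\gam\Big(\frac{I_i}n+\frac Z{n^2}\Big).
\]
Since $\E[g_i]-\pi_i=O(\eta)$, squaring~\eqref{eq:dev} and taking expectations proves the third claim of the lemma.

By exchangeability, $\E[ZI_i]=\E[ZV]/n=O_\gam(1/n)$. Using $\E[N]=0$,
\begin{equation}
\label{eq:bias}
\big|\E[\hPi_i]-\E[g_i]\big|
=\Big|\E\Big[N\Big(\frac{c_i}C-\frac{m_i}M\Big)\Big]\Big|
=O_\gam\Big(\frac{\E[ZI_i]}{n}+\frac{\E[Z^2]}{n^2}\Big)=O_\gam(1/n^2).
\end{equation}

Let $\mathcal B$ be the event that $\max_i|\zeta_i|>\gam$ or $X\notin[-\gam,\alpha+\gam]$. The first alternative has probability at most $2ne^{-\gam^4h/2}$. The second requires $|N|\ge\gam^2n/2$. So $\Pr[\mathcal B]$ is exponentially small in $n$. This proves the first claim, since $w=\eta+(1-\eta)\Pr[\mathcal B]$.

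Finally, $(1-\eta)\E[g_i]=\pi_i$, so
\[
\Delta_i=(1-\eta)\Big(\E[g_i]-\E[\hPi_i]+\E\big[\hPi_i\one_{\mathcal B}\big]\Big).
\]
The last expectation is exponentially small by~\eqref{eq:dev} and the Cauchy--Schwarz inequality. Together with~\eqref{eq:bias} this proves the second claim. The constants in these two estimates used only the bound $a\le\alpha+\gam/2$, so they do not depend on $K_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Conditioned on $\sum_{i\in H}\zeta_i=u$, each $\zeta_i$ with $i\in H$ is Gaussian with mean $u/h$ and variance at most $1/(\gam^2h)$. A union bound gives
\begin{equation}
\label{eq:psi}
\psi(u)\ge\big(1-2he^{-\gam^4h/8}\big)\phi(u)=(1-o(1))\,\phi(u)
\qquad\text{for }|u|\le\gam h/2 .
\end{equation}
We distinguish two kinds of view.

\emph{Some labeling $\sigma^*$ has $|T_z(\sigma^*)-y|\le\gam h/4$.} Multinomial coefficients with three parts lie between $1$ and $3^n$, and $C\in[\gam n,2Un]$. So any two values of $\nu$ are within a factor $e^{O_\gam(n)}$ of each other. There are at most $3^n$ labelings. The terms of $G(z)$ with $|T_z(\sigma)-y|>\gam h/2$ therefore add up to at most
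\[
e^{O_\gam(n)}\,e^{-3\gam^4h^2/32}=o(1)
\]
times the term of $\sigma^*$. Applying~\eqref{eq:psi} to the other terms gives $F(z)\ge(1-o(1))G(z)$. Since $F(z')\le G(z')$, the claim follows from Lemma~\ref{lem:gauss}.

\emph{No such labeling exists.} The labelings that reset all of $H$ give values of $T_z$ that run from $h\ell_-$ to $h\ell_+$ in steps of at most $2$. So for large $n$, either $y<h\ell_--\gam h/4$ or $y>h\ell_++\gam h/4$. By the symmetry noted at the end of the proof of Lemma~\ref{lem:gauss}, we may assume the former.

By (F1) and (F3), this cannot happen in Case~1 of that proof, where $|y|/h\le\beta+O(\gam)<1-3\gam$. So we are in Case~2. There, with $d>0$ as in that proof, $d_i(\sigma)\ge d$ whenever $\sigma_i\ne-1$, for both $z$ and $z'$.

The function $\psi$ is a convolution of even log-concave functions. It is therefore log-concave, and nonincreasing on $[0,\infty)$. Hence for all $u\ge\gam h/4$,
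\[
\psi(u+d)\le\varrho\,\psi(u),\qquad\text{where}\quad
\varrho=\frac{\psi(\gam h/4+d)}{\psi(\gam h/4)}\le(1+o(1))\,e^{-\gam^3hd/4}
\]
by~\eqref{eq:psi}.

Let $\sigma^-$ give the label $-1$ to all of $H$, and let $u_0=h\ell_--y>\gam h/4$. At most $(2n)^m$ labelings differ from $\sigma^-$ in exactly $m$ places. Each of them has $T_z(\sigma)-y\ge u_0+md$. Each also has $\nu(\sigma)\le(3n)^m\nu(\sigma^-)$, because changing one label multiplies $\mu$ by at most $e^\gam n$ and $C$ by $1+o(1)$. Thus
\[
\nu(\sigma^-)\psi(u_0)\ \le\ F(z)\ \le\ \nu(\sigma^-)\psi(u_0)\sum_{m\ge0}(6n^2\varrho)^m\ =\ (1+o(1))\,\nu(\sigma^-)\psi(u_0).
\]
The same bounds hold for $F(z')$, since $u_0$ does not depend on $z$. So $F(z')\le(1+o(1))F(z)$, which completes the proof.
\end{proof}

\end{document}
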